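# The Worst-Case Mixing Time of the Gibbs Sampler over Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The collapsed Gibbs sampler clusters data by relabelling one point at a time. We determine how slow it can be, modulo label switching, for a mixture of $k$ spherical Gaussians with known variance $\sigma^2$, a fixed Dirichlet parameter and a wide Gaussian prior on the means. In fixed dimension $d\ge2$, the worst mixing time over $N$ points in $[-R,R]^d$ is
$$\exp\big(\Theta(N(R/\sigma)^2k^{-3/d})\big),$$
provided that $N$ is large and $R/\sigma\ge Ck^{3/(2d)}\sqrt{\log k}$. The lower bound comes from a lattice of well-separated groups fitted with too few components. It holds even for samplers that rebuild a small constant fraction of the clusters in each step.

## 1. Introduction

Bayesian inference for mixture models is usually carried out by Gibbs sampling (Diebolt & Robert, 1994). The sampler may take a very long time to permute the names of the clusters, but this does no harm if only the clustering is wanted. Tosh and Dasgupta (2014) therefore studied the chain that the collapsed sampler induces on unlabelled clusterings.

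Their first example places six groups of $n$ points at the vertices of a triangular prism with edge length $r$, and fits three Gaussians of variance $\sigma^2$. They proved that its mixing time is at least $\frac1{24}\exp(r^2/8\sigma^2)$. Their second example has three groups and three components, and gives a smaller bound. For fixed $r/\sigma$, neither bound tends to infinity with $n$, and both concern $k=3$.

Later work has mostly taken other directions. Tosh and Dasgupta (2019) proved worst-case computational hardness of posterior sampling. Mou et al. (2019) gave a polynomial-time sampler for a tempered, symmetric two-component posterior. Kumar et al. (2026) gave one for data drawn from the model when $k=o(d)$. Ascolani et al. (2025) introduced a non-reversible sampler that reduces diffusive behaviour.

In other latent variable models, competing modes are known to make Gibbs samplers exponentially slow in the amount of data (Woodard & Rosenthal, 2013; Jonasson, 2017). Gaussian mixture likelihoods also have competing modes (Jin et al., 2016), so some exponential dependence on $n$ is to be expected. We know of no earlier result that identifies the worst possible exponent as a function of the number of components.

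This paper finds that exponent up to a constant factor when the noise is small. The starting point is that the prism is the line graph of the bipartite graph $K_{3,2}$. Replacing $K_{3,2}$ by a suitable piece of a $d$-dimensional bipartite lattice raises the exponent from $r^2/\sigma^2$ to $nk^{1-1/d}r^2/\sigma^2$. We then prove an upper bound for arbitrary data which shows that, at small noise, no example does better.

### 1.1. High-Level Overview

Throughout, the dimension $d\ge2$ and the Dirichlet parameter $\alpha>0$ are fixed, and all constants depend only on them. There are $N\ge k\ge2$ data points, and $Q=[-R,R]^d$. The prior on each mean is $\mathcal N(0,\sigma_0^2I_d)$ with $\sigma_0\ge\max(R,\sigma)$. The priors affect our bounds only through the error term
$$\Lambda=k\log(N\sigma_0/\sigma).$$

Our lower bound applies to every *local sampler*. In one step, such a sampler may redistribute the points of $\varepsilon k$ clusters arbitrarily and move $\max(1,\varepsilon N)$ other points, where $\varepsilon>0$ is a constant. Section 3.2 gives the full definition.

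**Theorem 6.1 (abridged).** *For each $k\ge2$ there is an arrangement of between $k+1$ and $(d+1)k$ groups of $n\ge2$ points, with means at least $r$ apart and with $R=\Theta(rk^{1/d})$, such that if $r/\sigma\ge C\sqrt{\log k}$ then every local sampler has*
$$\log\tau_{mix}\ge c\,nk^{1-1/d}r^2/\sigma^2-C\Lambda .$$

For large $n$, the groups may be independent samples from Gaussians of variance $\sigma^2$.

**Theorem 6.2 (abridged).** *For every data set in $Q$, the induced Gibbs sampler has*
$$\log\tau_{mix}\le C\big(N(R/\sigma)^2k^{-3/d}+N\log k+\Lambda\big).$$

When $N\asymp nk$ and $R\asymp rk^{1/d}$, the two leading terms agree. This gives the statement in the abstract (Corollary 6.6). For evenly spread data we also remove the term $N\log k$, so that Theorem 6.1 is tight for its own examples, up to constants and $O(\Lambda)$, throughout the range $r/\sigma\ge C\sqrt{\log k}$.

The exponent $3/d$ has a geometric explanation. With $k$ means, distances in $Q$ are resolved to about $h=Rk^{-1/d}$, so a slightly misassigned point costs $h^2/\sigma^2$ in log-likelihood. One clustering can be turned into another by sweeping an interface across the data. Only a fraction $k^{-1/d}$ of the points lie near the interface at any time, and the total cost is $Nk^{-1/d}h^2/\sigma^2$. The lower bound shows that an interface of this size can be unavoidable. The upper bound must arrange the sweep so that it never needs more than $k$ components and never accumulates a likelihood deficit away from the interface.

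Several ingredients come from earlier work.

- The relation between $k$-means clusters and stars in a triangle-free graph is due to Awasthi et al. (2015), who used it in high dimension.
- Bottlenecks between the even and odd phases of a bipartite lattice are familiar from statistical physics (Randall, 2006).
- The guards in Section 6.2 follow Bhattiprolu and Har-Peled (2014), and the randomly shifted grid follows Arora (1998).
- Splicing two $k$-means solutions region by region appears in the analysis of local search (Cohen-Addad et al., 2016; Friggstad et al., 2016).

## 2. Preliminaries

The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. The mixing time $\tau_{mix}$ is the first time at which, from every starting state, the law of the current clustering is within total variation distance $1/4$ of the posterior.

We use the following form of the standard bottleneck bound (Levin et al., 2008, Chapter 7).

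**Lemma 2.1.** *Suppose every step of a Markov chain preserves a law $\pi$. Let $\mathcal A$ and $\mathcal B$ be events determined by the clustering, with $0<\pi(\mathcal A)\le1/2$. If every step that leaves $\mathcal A$ enters $\mathcal B$, then $\tau_{mix}\ge\pi(\mathcal A)/(4\pi(\mathcal B))$.*

*Proof.* Start from $\pi(\cdot\mid\mathcal A)$. The law at every later time is at most $\pi/\pi(\mathcal A)$. So the chain has left $\mathcal A$ by time $t$ with probability at most $t\pi(\mathcal B)/\pi(\mathcal A)$. At the mixing time this probability must be at least $1/4$. ∎

For upper bounds we use two published facts. First, an irreducible reversible chain on a finite set, with nonnegative eigenvalues and spectral gap $\gamma$, satisfies
$$\tau_{mix}\le\lceil\gamma^{-1}\log(4/\pi_{\min})\rceil \tag{1}$$
(Levin et al., 2008, Chapter 12). Second, every product measure $\nu$ satisfies the Efron–Stein inequality (Efron & Stein, 1981):
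$$\mathrm{Var}_\nu f\le\sum_i\mathbb E_\nu\mathrm{Var}_\nu(f\mid z_{-i}). \tag{2}$$

## 3. Mixture Models and Gibbs Sampling

### 3.1. Generative Model

The model is
$$w\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\quad \mu_j\sim\mathcal N(0,\sigma_0^2I_d),\quad z_i\sim\mathrm{Categorical}(w),\quad x_i\sim\mathcal N(\mu_{z_i},\sigma^2I_d).$$
Write $\varphi(x)=\exp(-|x|^2/2\sigma^2)$. For $\theta=(w,\mu)$ and a labelling $z\in\{1,\dots,k\}^N$, set
$$p_\theta(z)=\prod_iw_{z_i}\varphi(x_i-\mu_{z_i}),\qquad \ell(\theta)=\sum_i\log\sum_jw_j\varphi(x_i-\mu_j).$$
Then $\nu_\theta=e^{-\ell(\theta)}p_\theta$ is a product probability measure on labellings. Let $p(z)$ be the prior mean of $p_\theta(z)$. The posterior is $\pi=p/Z$, where $Z=\sum_zp(z)\le1$.

For an index set $S$ with sample mean $\bar x_S$, let $W(S)=\sum_{i\in S}|x_i-\bar x_S|^2$, and let $W(\emptyset)=0$. A labelling $z$ has clusters $S_1,\dots,S_k$, some possibly empty. Put $W(z)=\sum_jW(S_j)$ and
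$$\hat p(z)=\max_\theta p_\theta(z)=e^{-W(z)/2\sigma^2}\prod_j(|S_j|/N)^{|S_j|}.$$

**Lemma 3.1.** *We always have $p(z)\le\hat p(z)$. If the means of the nonempty clusters of $z$ lie in $Q$, then $p(z)\ge e^{-C\Lambda}\hat p(z)$.*

*Proof.* The first claim is immediate. For the second, Gaussian integration gives
$$\mathbb E\prod_{i\in S}\varphi(x_i-\mu)=e^{-W(S)/2\sigma^2}\Big(1+\frac{|S|\sigma_0^2}{\sigma^2}\Big)^{-d/2}\exp\Big(-\frac{|S|\,|\bar x_S|^2}{2(\sigma^2+|S|\sigma_0^2)}\Big).$$
The last factor is at least $e^{-d/2}$, since $\sigma_0\ge R$.

For the weights, let $\hat w_j=|S_j|/N$. Consider the vectors $w=(1-1/N)\hat w+u/N$, where $u$ is a probability vector with all $u_j\ge1/(2k)$. These form a set of volume $(2N)^{1-k}/(k-1)!$. On this set the Dirichlet density is at least $e^{-Ck\log N}$, and $\prod_j w_j^{|S_j|}\ge\frac14\prod_j\hat w_j^{|S_j|}$. ∎

### 3.2. The Collapsed Gibbs Sampler and Local Samplers

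The collapsed Gibbs sampler picks a uniformly random $i$ and redraws $z_i$ from $\pi(\cdot\mid z_{-i})$. Forgetting the names of the labels gives the *induced Gibbs sampler*, a reversible chain on clusterings (Tosh & Dasgupta, 2014, Lemma 4.3). Its eigenvalues are nonnegative, because the labelled kernel is an average of orthogonal projections.

Fix a small constant $\varepsilon>0$, to be chosen in Section 6.1. A move is *local* if, up to renaming labels, it redistributes the points of at most $\varepsilon k$ clusters among those clusters and relabels at most $\max(1,\varepsilon N)$ further points.

A *local sampler* is a Markov chain that makes only local moves, and whose steps all preserve one law under which the clustering has the posterior distribution. It may be non-reversible or time-inhomogeneous, and it may carry auxiliary variables.

Both the random scan and the systematic scan are local samplers. So is the uncollapsed sampler, with its labels redrawn one at a time. For large $k$, the class also contains split–merge samplers (Jain & Neal, 2004) and the ideal sampler that exactly resamples $\lfloor\varepsilon k\rfloor$ random clusters.

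## 4. Markov Chains and Likelihood Barriers

In this section the data lie in $Q$. Let $\Theta$ be the set of parameters whose means all lie in $Q$, and let $\theta_*$ maximize $\ell$ on $\Theta$. The next lemma adapts the energy barrier argument of Holley and Stroock (1988) to paths in parameter space.

**Lemma 4.1.** *Suppose each $\theta\in\Theta$ is joined to some relabelling of $\theta_*$ by a continuous path in $\Theta$ on which $\ell\ge\ell(\theta)-H$. Then the induced Gibbs sampler has $\log\tau_{mix}\le H+C\Lambda$.*

*Proof.* Let $\Theta'$ be the convex subset of $\Theta$ on which every weight is at least $1/(kN)$. For $\theta\in\Theta$, let $\theta'\in\Theta'$ have the same means and the weights $(1-1/N)w_j+1/(kN)$. Every $\eta$ on the segment from $\theta$ to $\theta'$ satisfies $p_\eta\ge p_\theta/4$.

Given $\theta\in\Theta'$, follow this segment and then the image of the assumed path under $\eta\mapsto\eta'$. This joins $\theta$ to a relabelling of $\theta_*'$ inside $\Theta'$, with $\ell\ge\ell(\theta)-H-\log4$ throughout.

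Measure distance on $\Theta'$ by $\max_z|\log p_\theta(z)-\log p_\eta(z)|$. This is at most
$$kN^2\|\Delta w\|_\infty+CNR\sigma^{-2}\max_j|\Delta\mu_j|.$$
Hence $\Theta'$ has a $1$-net $\mathcal M$ of size at most $e^{C\Lambda}$. We may take it to contain all relabellings of $\theta_*'$.

Discretize the paths above and erase loops. Each $\theta\in\mathcal M$ is then joined to a relabelling of $\theta'_*$ by a sequence of at most $|\mathcal M|$ net points. Consecutive points are within distance $3$, and all have $\ell\ge\ell(\theta)-H-3$.

Let $f$ be a function of the clustering. For a nonnegative function $q$ on labellings, define
$$\mathcal D_q=\sum_i\sum_{z_{-i}}\min_{a\in\mathbb R}\sum_{z_i}q(z)(f(z)-a)^2 .$$
This is homogeneous and monotone in $q$, and the Dirichlet form of the sampler at $f$ is $\mathcal D_p/(NZ)$. By (2) and Lemma 3.1, every $\eta\in\Theta$ satisfies
$$\mathrm{Var}_{\nu_\eta}f\le e^{-\ell(\eta)}\mathcal D_{p_\eta}\le e^{C\Lambda-\ell(\eta)}\mathcal D_p .$$
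For consecutive net points $\eta,\zeta$ we have $\nu_\zeta\le e^6\nu_\eta$, and so
$$(\nu_\zeta f-\nu_\eta f)^2\le\nu_\zeta\big[(f-\nu_\eta f)^2\big]\le e^6\,\mathrm{Var}_{\nu_\eta}f .$$

The number $a=\nu_{\theta'_*}f$ is unchanged when $\theta_*'$ is relabelled. Summing along the sequence from $\theta\in\mathcal M$ therefore gives
$$\nu_\theta\big[(f-a)^2\big]\le e^{H+C\Lambda-\ell(\theta)}\mathcal D_p .$$
Since $p\le\hat p\le4e\sum_{\theta\in\mathcal M}e^{\ell(\theta)}\nu_\theta$, we obtain $Z\,\mathrm{Var}_\pi f\le e^{H+C\Lambda}\mathcal D_p$. The spectral gap is thus at least $e^{-H-C\Lambda}$.

Finally, Lemma 3.1 gives $\pi_{\min}\ge e^{-C\Lambda}k^{-N}e^{-2dNR^2/\sigma^2}$, so $\log(4/\pi_{\min})\le e^{C\Lambda}$. Apply (1). ∎

It is convenient to describe paths by their mixing measures. A parameter $\theta$ *represents* $G=\sum_jw_j\delta_{\mu_j}$. For any nonzero finite measure $G$, write
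$$f_G(x)=\int\varphi(x-\mu)\,dG(\mu),\qquad\ell(G)=\sum_i\log f_G(x_i).$$

**Lemma 4.2.** *Let $G,G'$ be probability measures on $Q$ whose supports together contain at most $k$ points. Any representative of $G$ is joined to some relabelling of any representative of $G'$ by a path on which $\ell\ge\min(\ell(G),\ell(G'))$.*

*Proof.* Weight can be transferred between coincident means, and means of weight zero can be moved, without changing the measure. Using these operations, bring both representatives, up to relabelling, to the same list of means. Then interpolate the weights linearly and use the concavity of $\ell$ in the weights. ∎

## 5. Mixtures of Gaussians on Line Graphs

Let $\Gamma$ be a finite bipartite graph of maximum degree at most $d+1$. Suppose each edge $e$ has a *site* $y_e\in\mathbb R^d$ such that, for distinct edges $e,f$,
$$|y_e-y_f|=r\ \text{ if they meet},\qquad |y_e-y_f|\ge\sqrt2\,r\ \text{ otherwise}. \tag{3}$$
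At each site we place a group $T_e$ of $n$ points $x_i=y_e+\xi_i$, where
$$|\xi_i|\le\delta r,\qquad\sum_{i\in T_e}\xi_i=0. \tag{4}$$

A *star* is a nonempty set $K$ of edges with a common endpoint. For each star we fix one such endpoint as its *centre*, and we write $T_K=\bigcup_{e\in K}T_e$. For an index set $S$, let
$$m(S)=\min_K|S\triangle T_K|,$$
and fix a minimizing star $K(S)$. Put $m(z)=\sum_{j=1}^km(S_j)$. We call $z$ *perfect* if $m(z)=0$. Perfect labellings correspond to partitions of the edges into $k$ stars.

### 5.1. Clusters Are Close to Stars

**Lemma 5.1.** *If $\delta$ is a sufficiently small constant, every index set $S$ satisfies*
$$W(S)\ge\sum_{i\in S}|\xi_i|^2+\frac{r^2}2(|S|-n)+c\,r^2m(S).$$
*Equality holds when $S=T_K$ for a star $K$.*

*Proof.* For $S=\emptyset$ we have $m(S)=n$, and any $c\le1/2$ works. Otherwise write $m=m(S)$ and
$$a_e=\frac{|S\cap T_e|}n,\qquad b_e=\min(a_e,1-a_e),\qquad s=\sum_ea_e,\qquad\bar y=\frac1s\sum_ea_ey_e .$$
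Note that $n\sum_eb_e\le m\le n(s+1)$. If all the $\xi_i$ were zero, the cost of $S$ would be
$$W_0=\frac n{2s}\sum_{e,f}a_ea_f|y_e-y_f|^2=\frac{r^2}2(|S|-n)+D,$$
where
$$D=\frac n{2s}\Big(r^2\sum_ea_e(1-a_e)+\sum_{e,f}a_ea_f\big(|y_e-y_f|^2-r^2\big)_+\Big).$$

We first show that $D\ge c_1r^2m$ for a constant $c_1>0$. Each edge meets at most $2d$ others. So if $s\ge4d+2$, the edges disjoint from any given edge have total $a$-mass at least $s/2$. Then (3) gives $D\ge nr^2s/4\ge r^2m/8$.

If $s<4d+2$, then $m\le(4d+3)n$. Let $K=\{e:a_e>1/2\}$. There are three cases.

- If $K$ is empty, the first sum in $D$ gives $D\ge nr^2/4$.
- If $K$ contains two disjoint edges, the second sum gives $D\ge nr^2/(4s)$.
- Otherwise $K$ is a star, because $\Gamma$ has no triangles. Then $m\le n\sum_eb_e\le2n\sum_ea_e(1-a_e)\le4sD/r^2$.

In each case $D\ge c_1r^2m$.

Now let $\eta_e=\sum_{i\in S\cap T_e}\xi_i$. By (4), $|\eta_e|\le\delta rnb_e$. Expanding the square gives
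$$W(S)=W_0+\sum_{i\in S}|\xi_i|^2+2\sum_e\eta_e\cdot(y_e-\bar y)-\frac{|\sum_e\eta_e|^2}{|S|}.$$
The subtracted term is at most $\delta^2r^2m$, since $n\sum_eb_e\le\min(m,|S|)$. By convexity,
$$|y_e-\bar y|^2\le r^2+\frac1s\sum_fa_f\big(|y_e-y_f|^2-r^2\big)_+ .$$
Using $b_e\le a_e$, the cross term is therefore at most
$$\delta n\sum_eb_e\big(r^2+|y_e-\bar y|^2\big)\le2\delta(r^2m+D)$$
in absolute value. For small $\delta$ these errors total at most $D/2$, which proves the inequality. If $S=T_K$, then $m$, $D$ and all the $\eta_e$ vanish. ∎

From now on fix such a $\delta$, and write $\beta=r^2/\sigma^2$. Define the reference weight
$$p_*=\Big(\frac{(d+1)n}N\Big)^N\exp\Big(-\frac1{2\sigma^2}\Big[\sum_i|\xi_i|^2+\frac{r^2}2(N-kn)\Big]\Big).$$

**Lemma 5.2.** *Suppose $\Gamma$ has at most $(d+1)k$ edges and $\beta\ge C\log k$. Then for every $m_0\ge0$,*
$$\sum_{z:\,m(z)\ge m_0}\hat p(z)\le p_*\exp(-c\beta m_0+n+C\Lambda).$$
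*A perfect labelling in which at most $q$ stars have fewer than $d+1$ edges has $\hat p(z)\ge p_*e^{-(d+1)nq}$.*

*Proof.* Let $t_j=|S_j|/((d+1)n)$, so that $0\le t_j\le k$. By Lemma 5.1,
$$\log\frac{\hat p(z)}{p_*}\le(d+1)n\sum_jt_j\log t_j-c\beta m(z),$$
with equality for perfect labellings. The second claim follows from $t\log t\ge-1$.

On $[0,k]$ we have $t\log t\le(1+\log k)(t-1)_+$. Also $(d+1)n(t_j-1)_+\le m(S_j)$, because a star has at most $d+1$ edges. The assumption on $\beta$ thus gives $\hat p(z)\le p_*e^{-2c'\beta m(z)}$ for a constant $c'>0$.

There are at most $Ck$ stars. Given $K(S_1),\dots,K(S_k)$, the labelling is determined by the set of pairs $(i,j)$ with $i\in S_j\triangle T_{K(S_j)}$. This set has $m(z)$ elements, out of $Nk$ possible pairs. Hence
$$\sum_ze^{-c'\beta m(z)}\le(Ck)^k(1+e^{-c'\beta})^{Nk}\le(Ck)^ke^n,$$
where we used $(d+1)k^2e^{-c'\beta}\le1$. The first claim follows. ∎

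### 5.2. A Lattice with Two Phases

In a bipartite graph with $k$ non-isolated vertices on each side, either side gives a perfect labelling. We need a graph in which every even compromise between these two leaves many edges uncovered. We cut it out of the honeycomb lattice when $d=2$, and out of its higher-dimensional analogue in general. The boundary is chosen with the help of a periodic matching.

**Lemma 5.3.** *There are constants $k_0$ and $0<c_2\le1/16$ such that, for every $k\ge k_0$, some bipartite graph $\Gamma$ of maximum degree $d+1$ has the following properties.*

1. *Its sides $U_k,V_k$ have $k$ vertices each. No vertex is isolated, and all but $Ck^{1-1/d}$ have degree $d+1$.*
2. *It has sites satisfying (3) within distance $Crk^{1/d}$ of the origin.*
3. *Every $A\subset U_k$ with $k/4\le|A|\le3k/4$ has at least $|A|+c_2k^{1-1/d}$ neighbours.*

*Proof.* **The lattice.** Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb Z^{d+1}$. Let $U$ and $V$ be the sets of integer vectors with coordinate sum $0$ and $1$ respectively. Join $u\in U$ to each $u+\mathbf e_i$, and give this edge the site $(r/\sqrt2)(2u+\mathbf e_i)$. The sites lie in a hyperplane, which we identify isometrically with $\mathbb R^d$.

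The vector $2u+\mathbf e_i$ has exactly one odd coordinate, and it determines the edge. Two distinct integer vectors with the same sum either differ by some $\mathbf e_a-\mathbf e_b$ or are at distance at least $2$. For $a\ne b$, the vector $2u+\mathbf e_i+\mathbf e_a-\mathbf e_b$ has exactly one odd coordinate precisely when $b=i$ or $a=i$. These two cases give the other edges at $u$ and the other edges at $u+\mathbf e_i$. This proves (3).

**The matching.** Define
$$\chi(x)=x_1+\dots+x_{d-1}+2x_d\bmod(d+1),\qquad M(u)=u+\mathbf e_{\chi(u)} .$$
Then $\chi(M(u))=\rho(\chi(u))$, where $\rho$ is the permutation that fixes $0$ and cycles $1\to2\to\dots\to d\to1$. Thus $M:U\to V$ is a bijection, with inverse $v\mapsto v-\mathbf e_{\rho^{-1}(\chi(v))}$.

Draw an arc from $u$ to $\psi_i(u)=M^{-1}(u+\mathbf e_i)$ for each $0\le i\le d$. We have
$$\chi(\psi_i(u))=\rho^{-1}\big(\chi(u)+\chi(\mathbf e_i)\big),\qquad\psi_i(u)-u=\mathbf e_i-\mathbf e_{\chi(\psi_i(u))}.$$
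So each $\psi_i$ permutes the residues, and the arcs project to a directed multigraph on the $d+1$ residues in which all in-degrees and out-degrees equal $d+1$. This multigraph is connected, since $\psi_0$ cycles the nonzero residues and $\psi_1$ sends $0$ to $d$. It therefore has an Euler circuit.

The total displacement along the circuit is zero, because each basis vector occurs $d+1$ times with each sign. Lifting the circuit shows that every arc on $U$ lies on a closed directed walk of length $(d+1)^2$.

If $u,u'\in U$ have a common neighbour $v$, both have an arc to $M^{-1}(v)$. It follows that there is a directed walk from $u$ to $u'$ of length at most $(d+1)^2$.

**The finite piece.** Identify $U$ with $\mathbb Z^d$ through the coordinates $u_1,\dots,u_d$. An arc changes each coordinate by at most one. Grid neighbours $u$ and $u+\mathbf e_i-\mathbf e_0$ have the common neighbour $u+\mathbf e_i$.

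Let $L=\lfloor k^{1/d}\rfloor$. Choose a set $U_k$ of size $k$ with $\{1,\dots,L\}^d\subset U_k\subset\{1,\dots,L+1\}^d$. Let $V_k=M(U_k)$, and let $\Gamma$ be the induced subgraph. For $u\in\{2,\dots,L-1\}^d$, both $u$ and $M(u)$ have full degree. Properties 1 and 2 follow, after translating the sites.

**Expansion.** The map $M^{-1}$ identifies the neighbours of $A$ with the vertices of $U_k$ that receive an arc from $A$. These include all of $A$, since $\psi_{\chi(u)}(u)=u$. We must find $c_2k^{1-1/d}$ others.

Let $I$ be the box $\{1,\dots,L\}^d$ with a margin of width $(d+1)^2$ removed. For large $k$, both $I\cap A$ and $I\setminus A$ have at least $k/8$ points. Join each point of the first set to each point of the second by the grid path that corrects the coordinates in order. A grid edge lies on at most $2L^{d+1}$ of these paths. So at least $ck^{1-1/d}$ grid edges of $I$ join some $u\in A$ to some $u'\notin A$.

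For each such edge, the short directed walk from $u$ to $u'$ stays in $U_k$. Its first vertex outside $A$ receives an arc from $A$. That vertex is within bounded distance of $u$, so it is obtained from at most $C$ grid edges. This proves property 3. ∎

## 6. Mixing Rates

We first prove the lower bound, then the upper bound for arbitrary data, and finally compare the two.

### 6.1. Too Few Components

**Theorem 6.1.** *Fix $d\ge2$ and $\alpha>0$. There are positive constants $\delta,\varepsilon,c,C,C_0$ with the following property. For every $k\ge2$ and $r>0$ there are $g$ sites, where $k<g\le(d+1)k$, at mutual distances at least $r$. Their $\delta r$-neighbourhoods lie in $Q$, with $R=C_0rk^{1/d}$. Suppose that $\sigma_0\ge R$ and $r/\sigma\ge C\sqrt{\log k}$.*

*(a) If each site carries $n\ge2$ points satisfying (4), every local sampler has*
$$\log\tau_{mix}\ge c\,nk^{1-1/d}\,\frac{r^2}{\sigma^2}-C\Lambda .$$

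*(b) If each site $y$ instead carries $n$ independent draws from $\mathcal N(y,\sigma^2I_d)$, the same bound holds with probability tending to one as $n\to\infty$ with the other parameters fixed.*

*Proof.* **Many components.** Let $k\ge k_0$, increasing $k_0$ where necessary, and use the graph of Lemma 5.3. Set
$$m_0=c_2nk^{1-1/d},\qquad\mathcal B=\{z:m(z)\ge m_0\}.$$
Let $b(z)$ be the number of labels $j$ for which the centre of $K(S_j)$ lies in $U_k$. Both $m$ and $b$ depend only on the clustering.

We claim that $k/4\le b(z)\le3k/4$ implies $z\in\mathcal B$. Choose a set $A\subset U_k$ of size $k-b(z)$ containing none of the $k$ centres. At most $k-b(z)$ vertices of $V_k$ are centres. By property 3, at least $c_2k^{1-1/d}$ neighbours of $A$ are not centres. Each of them gives an edge that belongs to no $K(S_j)$, and the $n$ points of that edge all contribute to $m(z)$. This proves the claim.

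The complement of $\mathcal B$ therefore splits into
$$\mathcal A_0=\{m<m_0,\ b<k/4\},\qquad\mathcal A_1=\{m<m_0,\ b>3k/4\}.$$
Consider a local move between two labellings outside $\mathcal B$. Distinct stars satisfy $|T_K\triangle T_{K'}|\ge n$. By the triangle inequality, the number of labels whose star changes is at most
$$\varepsilon k+\frac{2m_0+2\max(1,\varepsilon N)}n\le\varepsilon k+\frac k8+1+2\varepsilon(d+1)k<\frac k2$$
for small $\varepsilon$. So a local sampler can leave either $\mathcal A_i$ only by entering $\mathcal B$.

Grouping the edges by their endpoint in $V_k$ gives a perfect labelling in $\mathcal A_0$. Grouping them by their endpoint in $U_k$ gives one in $\mathcal A_1$. In each, all but $Ck^{1-1/d}$ stars have $d+1$ edges. Lemmas 3.1 and 5.2 give, for $i=0,1$,
$$\log\frac{\pi(\mathcal A_i)}{\pi(\mathcal B)}\ge(c\beta-C)\,nk^{1-1/d}-C\Lambda. \tag{5}$$
One of the two sets has probability at most $1/2$. Since $\beta$ exceeds a large constant, Lemma 2.1 proves (a).

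**Few components.** For $k<k_0$, let $\Gamma$ be a path with $k+1$ edges, with sites spaced $r$ apart on a line. Its edges can be partitioned into $k$ stars in at least two ways. Take $m_0=n/4$ and define $\mathcal B$ as before. Let $\mathcal A_0$ and $\mathcal A_1$ consist of the labellings outside $\mathcal B$ whose stars form the first and the second partition respectively.

Choose $\varepsilon\le1/(2(d+1)k_0)$. Then $\varepsilon k<1$, and a local move relabels at most $n/2$ points. Between labellings outside $\mathcal B$, each $T_{K(S_j)}$ changes by fewer than $2m_0+n/2=n$ points, so it does not change at all. Again $\mathcal A_i$ can be left only through $\mathcal B$. Since $k$ is bounded, Lemmas 3.1 and 5.2 give (5), and (a) follows.

**Gaussian groups.** Replace by zero each $\xi_i$ of length greater than $\delta r/2$, and then subtract from each noise vector the mean of its group. The resulting data $x'$ satisfy (4). By symmetry and the law of large numbers,
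$$\frac1N\sum_i|x_i-x_i'|^2\longrightarrow\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|>\delta r/2\}\big]\le C\sigma^2e^{-\delta^2\beta/16}<\frac{\sigma^2}{k^2}.$$

For fixed $z$, the quantity $\sqrt{W(z)}$ is the norm of an orthogonal projection of the data vector. For the data $x'$ it is at most $R\sqrt{dN}$. So, with probability tending to one, passing from $x'$ to $x$ changes every $W(z)$ by at most $CN\sigma R/k$. It then changes every $\log\hat p(z)$ by at most
$$Cnk^{1/d}\sqrt\beta\le Cnk^{1-1/d}\sqrt\beta .$$

With probability tending to one, the cluster means of the two perfect labellings also lie in $Q$, so Lemma 3.1 applies to them. Thus (5) holds with $c\beta-C$ replaced by $c\beta-C\sqrt\beta$. This proves (b). ∎

The argument for few components applies equally to $\Gamma=K_{3,2}$ and $k=3$ when $d\ge3$. So the original prism already has $\log\tau_{mix}\ge cnr^2/\sigma^2-C\Lambda$, provided that it lies in $Q$, $n\ge2$, $\delta$ is small enough and $r/\sigma\ge C$.

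### 6.2. Arbitrary Point Sets

Write $h=Rk^{-1/d}$ and $\bar\sigma=\sigma\sqrt{2\log k}$.

**Theorem 6.2.** *Fix $d\ge2$ and $\alpha>0$. Let $N\ge k\ge2$ and $\sigma_0\ge\max(R,\sigma)$. For any $N$ points in $Q$, the induced Gibbs sampler satisfies the following bounds.*

*(a) Without further assumptions,*
$$\log\tau_{mix}\le C\big(N(R/\sigma)^2k^{-3/d}+N\log k+\Lambda\big).$$

*(b) If $h\ge\bar\sigma$ and every axis-parallel cube of side $h$ contains at most $n$ points, then*
$$\log\tau_{mix}\le C\big(nk^{1-1/d}h^2/\sigma^2+\Lambda\big).$$

Part (b) applies to the data of Theorem 6.1(a), with $h=C_0r$ and with $Cn$ in place of $n$.

By Lemma 4.1, it suffices to construct paths along which the likelihood stays high. We free a few components, use them to insulate regions from one another, and then switch the regions from one mixing measure to the other in a suitable order.

#### 6.2.1. Freeing Components

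**Lemma 6.3.** *Let $s\le k/2$ be a positive integer. Every $\theta\in\Theta$ is joined to a parameter with at most $k-s$ distinct means by a path on which*
$$\ell\ge\ell(\theta)-CN\,\frac sk\,\frac{h^2}{\sigma^2}.$$

*Proof.* Let $q_{ij}=\nu_\theta(z_i=j)$, and consider the EM lower bound
$$F(w,\mu)=\sum_{i,j:\,q_{ij}>0}q_{ij}\log\frac{w_j\varphi(x_i-\mu_j)}{q_{ij}} .$$
It is concave, it is at most $\ell$, and it equals $\ell$ at $\theta$. It is maximized by the weights $\bar w_j=N^{-1}\sum_iq_{ij}$ and the $q$-weighted means $\bar\mu_j\in Q$. (Keep $\mu_j$ if $\bar w_j=0$.) Move to this maximizer along a segment, on which $\ell\ge F\ge\ell(\theta)$.

Cut $Q$ into $\lfloor(k/2)^{1/d}\rfloor^d$ equal cubes, each of diameter at most $Ch$. In each cube that contains a mean, mark one label whose mean lies there. At least $k/2$ labels are unmarked, so the $s$ lightest of them have total weight at most $2s/k$.

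Slide each of these $s$ means onto the marked mean of its cube. Moving $\bar\mu_j$ a distance $t$ lowers $F$ by exactly $N\bar w_jt^2/2\sigma^2$, which gives the bound. ∎

#### 6.2.2. Guarding a Cube

Take the root cube $[-2R,2R)^d+\omega$, where $\omega\in(-R,R)^d$ will be chosen later. It contains $Q$. Subdivide it dyadically into half-open cubes, so that level $j$ has side $4R2^{-j}$. Stop at the least $J$ with $2^{-J}\le k^{-2/d}$, and call the cubes of level $J$ *leaves*. Set
$$h_j=h2^{-j/2},\qquad t_j=\max(h_j,\bar\sigma).$$
The *rim* of a level-$j$ cube consists of its points within $2t_j$ of its boundary. Since $h_J\ge R2^{-J}$, a leaf equals its own rim.

**Lemma 6.4.** *Each cube $B$ of level $j$ has a measure $\Phi_B$ on $Q$, consisting of at most $Ck^{1-1/d}2^{-j(d-1)/2}$ point masses of weight $k^{-2}$, such that for every probability measure $G$ and every $x\in B\cap Q$:*

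1. *if $x$ is in the rim of $B$, then $f_{\Phi_B}(x)\ge e^{-2t_j^2/\sigma^2}f_G(x)$;*
2. *otherwise, $f_{\Phi_B+G|_B}(x)\ge f_G(x)$.*

*Proof.* Write $t=t_j$. The rim has a $t$-net of size at most $C(1+R2^{-j}/t)^{d-1}$. This is within the stated bound, because $R2^{-j}/t\le k^{1/d}2^{-j/2}$ and the right side is at least $2^{-1/2}$. Project the net onto $Q$, which does not increase distances to points of $Q$. Put mass $k^{-2}$ at each projected point, and call these points *guards*. Note that $k^{-2}\ge e^{-t^2/\sigma^2}$.

A point $x$ of the rim has a guard within distance $t$. Since $f_G\le1$, the first claim follows.

Now let $x$ be at distance $\Delta>2t$ from the boundary of $B$. It has a guard within distance $\Delta-t$, so
$$f_{\Phi_B}(x)\ge\exp\Big(-\frac{2t^2+(\Delta-t)^2}{2\sigma^2}\Big)\ge e^{-\Delta^2/2\sigma^2}.$$
The right side bounds the contribution to $f_G(x)$ of all mass outside $B$. ∎

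#### 6.2.3. Ordering the Sweep

We must control the number of atoms and the log-likelihood at the same time. The next lemma balances two quantities while keeping only a few cubes in transition at each level. It is a pathwise form of the rounding principle that few constraints leave few fractional coordinates (Beck & Fiala, 1981).

Suppose the leaves carry vectors $v_B\in\mathbb R^2$ with sum zero. Call $\lambda\in[0,1]^{\text{leaves}}$ *balanced* if $\sum_B\lambda_Bv_B=0$. For $b\in\{0,1\}$, a cube is *settled at $b$* for a pair $(\lambda,\lambda')$ if both vectors equal $b$ on all its leaves.

**Lemma 6.5.** *There is a sequence of balanced vectors $\lambda^0=\mathbf 0,\lambda^1,\dots,\lambda^T=\mathbf 1$ such that each consecutive pair has at most three unsettled cubes at each level.*

*Proof.* We use induction on the depth $J$. For $J=0$, take the sequence $0,1$.

For $J\ge1$, give each cube of level $J-1$ the sum of its children's vectors, and take the coarse sequence $\kappa^0,\kappa^1,\dots$ supplied by induction. Let $\mathcal P$ be the polytope of balanced vectors on the leaves. Let $\mathcal P_q$ be the face obtained by fixing, for every coarse cube on which $\kappa^q$ is $0$ or $1$, all its children at that value. This face is nonempty, since it contains the vector that copies $\kappa^q$ to the children.

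Choose a vertex of each $\mathcal P_q$. The first is $\mathbf 0$ and the last is $\mathbf 1$. The vertices chosen for $q$ and $q+1$ both lie in the face that fixes only the children of the coarse cubes settled for $(\kappa^q,\kappa^{q+1})$. Join them by a path of edges of that face, and concatenate these paths.

On each such edge, every cube that was settled for $(\kappa^q,\kappa^{q+1})$ remains settled. This handles the levels below $J$. If the midpoint of the edge has $a$ coordinates in $(0,1)$, the smallest face containing it has dimension at least $a-2$. Hence $a\le3$. All other coordinates are constantly $0$ or constantly $1$ along the edge, so at most three leaves are unsettled. ∎

#### 6.2.4. Proof of Theorem 6.2

Let $s=\lceil C_1k^{1-1/d}\rceil$ for a large constant $C_1$. If $s>k/2$, then $k$ is bounded. Since $-2dNR^2/\sigma^2\le\ell\le0$ on the convex set $\Theta$, both parts then follow from Lemma 4.1. (In part (b), $N\le Cnk$.) So assume $s\le k/2$.

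Given $\theta$, apply Lemma 6.3 to $\theta$ and to $\theta_*$. We obtain probability measures $G^0$ and $G^1$ with at most $k-s$ atoms each. On both paths,
$$\ell\ge\ell(\theta)-CN(R/\sigma)^2k^{-3/d}. \tag{6}$$
It remains to join $G^0$ to $G^1$.

**Balancing.** For a leaf $B$ and $b\in\{0,1\}$, let $A_b(B)$ be the number of atoms of $G^b$ in $B$, and let
$$\ell_b(B)=\sum_{i:\,x_i\in B}\log f_{G^b}(x_i)-NG^b(B).$$
Let $v_B$ be the vector $\big(A_1(B)-A_0(B),\ \ell_1(B)-\ell_0(B)\big)$ minus its average over the leaves.

If $\lambda$ is balanced, each sum below is a convex combination of its values at $\lambda=\mathbf 0$ and $\lambda=\mathbf 1$, the coefficient being the average entry of $\lambda$. Therefore
$$\sum_B\big[(1-\lambda_B)A_0(B)+\lambda_BA_1(B)\big]\le k-s, \tag{7}$$
$$\sum_B\big[(1-\lambda_B)\ell_0(B)+\lambda_B\ell_1(B)\big]\ge\min_b\ell(G^b)-N. \tag{8}$$

**The intermediate measures.** Take the sequence from Lemma 6.5. For the pair $(\lambda^q,\lambda^{q+1})$, let $\Pi_q$ be the partition of the root into maximal settled cubes and unsettled leaves. Every member of $\Pi_q$ other than the root has an unsettled parent. So $\Pi_q$ has at most $3\cdot2^d$ cubes at each level. Define
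$$G_q=\sum_{B\in\Pi_q}\Phi_B+\sum_{b=0}^1\ \sum_{B\in\Pi_q\text{ settled at }b}G^b|_B,\qquad\bar G_q=\frac{G_q}{G_q(Q)} .$$

Since $d\ge2$, the bounds in Lemma 6.4 are summable over the levels. For large $C_1$, each $G_q$ thus has at most $s/2$ guards, and their total mass is at most $1/k$.

Every other atom of $G_{q-1}$ or $G_q$ is an atom of some $G^b$ in a leaf with $\lambda^q_B=b$. By (7) there are at most $k-s$ such atoms. So the supports of $G_{q-1}$ and $G_q$ together contain at most $k$ points. The same holds for $G^0$ and $G_0$, and for $G_{T-1}$ and $G^1$.

Lemma 4.2 now joins $G^0,\bar G_0,\dots,\bar G_{T-1},G^1$ in order. It remains to bound $\ell(\bar G_q)$ from below.

**Their likelihood.** Put $\lambda=\lambda^q$. Let $E_i=2t_j^2/\sigma^2$ if $x_i$ lies in the rim of its cube in $\Pi_q$ and that cube has level $j$. Otherwise let $E_i=0$. For $x_i$ in the leaf $B$, Lemma 6.4 gives
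$$\log f_{G_q}(x_i)\ge(1-\lambda_B)\log f_{G^0}(x_i)+\lambda_B\log f_{G^1}(x_i)-E_i .$$
For an unsettled leaf this uses the rim estimate for both $G^0$ and $G^1$. We also have
$$G_q(Q)\le\sum_B\big[(1-\lambda_B)G^0(B)+\lambda_BG^1(B)\big]+\frac1k .$$
Combining these inequalities with (8) and $\log t\le t-1$ yields
$$\ell(\bar G_q)\ge\ell(G_q)-NG_q(Q)+N\ge\min_b\ell(G^b)-\frac Nk-\sum_iE_i. \tag{9}$$

**The loss on the rims.** Consider first the levels with $t_j=h_j$. Choose $\omega$ uniformly at random. A given point lies within $2h_j$ of the boundary of its level-$j$ cube with probability at most $Ch_j2^j/R$. Summing over all points and all such levels, the expected total loss is at most
$$CN\sum_j\frac{h_j^3\,2^j}{R\sigma^2}=\frac{CNh^3}{R\sigma^2}\sum_j2^{-j/2}\le CN(R/\sigma)^2k^{-3/d}.$$
Fix an $\omega$ for which the total is at most this bound. The choice depends only on the data, and it works for every partition $\Pi_q$.

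On the remaining levels $t_j=\bar\sigma$, and each rim point loses $4\log k$. There are at most $N$ such points. Together with (6), (9) and Lemma 4.1, this proves (a).

Under the assumptions of (b), these remaining rims have width at most $2h$. A rim of level $j$ is then covered by $C(1+k^{1/d}2^{-j})^{d-1}$ cubes of side $h$. Since $\Pi_q$ has boundedly many cubes per level, these rims contain at most
$$Cn(k^{1-1/d}+J+1)\le Cnk^{1-1/d}$$
points. Each loses at most $2h^2/\sigma^2$. Finally, $N\le Cnk$, so all the other losses are also at most $Cnk^{1-1/d}h^2/\sigma^2$. This proves (b). ∎

### 6.3. The Worst Case

**Corollary 6.6.** *Fix $d\ge2$ and $\alpha>0$. Let $\tau^*$ be the largest mixing time of the induced Gibbs sampler over all sequences of $N$ points in $[-R,R]^d$. There are constants $c,C,C'$ such that, whenever $k\ge2$, $\sigma_0\ge R$,*
$$R/\sigma\ge C'k^{3/(2d)}\sqrt{\log k}\qquad\text{and}\qquad N\ge C'k^3\log(\sigma_0/\sigma),$$
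*we have*
$$c\,N(R/\sigma)^2k^{-3/d}\le\log\tau^*\le C\,N(R/\sigma)^2k^{-3/d}.$$

*Proof.* The assumptions give $\Lambda\le2N$. For large $C'$, they also make $N\log k$ and $kR^2/\sigma^2$ arbitrarily small fractions of $N(R/\sigma)^2k^{-3/d}$. The upper bound then follows from Theorem 6.2(a).

For the lower bound, use the data of Theorem 6.1(a) with $r=R/(C_0k^{1/d})$ and $n=\lfloor N/g\rfloor$. Then
$$nk^{1-1/d}r^2/\sigma^2\ge cN(R/\sigma)^2k^{-3/d}.$$
Place the fewer than $g$ remaining points anywhere in $Q$. Define $\mathcal A_0,\mathcal A_1,\mathcal B$ using the labels of the original points only. The Gibbs sampler can still leave $\mathcal A_i$ only through $\mathcal B$.

Summing over the new labels does not increase the unnormalized mass of $\mathcal B$, since $\varphi\le1$. Putting the new points in the largest cluster of a perfect labelling lowers $\log\hat p$ by at most $g(\log k+2dR^2/\sigma^2)\le CkR^2/\sigma^2$. So (5) holds with this additional error, and Lemma 2.1 completes the proof. ∎

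## 7. Discussion

At small noise, the exponent in the prism bound can be multiplied by order $nk^{1-1/d}$. No data set with the same number of points in the same cube gives more than a further constant factor. For large $k$, split–merge moves do not remove the obstruction.

The results have several limits. We have not tracked how the constants depend on $d$. The lower bound concerns the worst starting state and models with too few components, so it says nothing about correctly specified mixtures. For unevenly spread data with $R/\sigma$ between $k^{1/d}\sqrt{\log k}$ and $k^{3/(2d)}\sqrt{\log k}$, we do not know whether the term $N\log k$ in Theorem 6.2(a) can be removed. Finally, the case $d=1$ is not covered, because there the number of guards does not decrease from one level to the next.
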